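# How far majority voting can go: the exact capacity of the enhanced majority rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

The enhanced majority rule of Kim and Roche learns a binary perceptron block by block, letting the worst patterns vote on each block. It is known to store $0.005n$ random binary patterns with $n$ weights, and Chayti extended this to $2n/(\pi(\kappa+11.28\ldots)^2)$ patterns at stability $\kappa\ge0$. For every fixed $\kappa$, we determine the largest density that any choice of its parameters can reach. The threshold is sharp and is given by a variational formula. No online rule that computes each weight from the sum over one adaptively chosen set of patterns does better. At $\kappa=0$ the threshold lies between $0.2$ and $0.274$. For $\kappa\geq 0$ the constant $11.28$ can be replaced by $1.78$, and the best possible constant decreases to $\gamma=0.704\ldots$ as $\kappa\to\infty$. We also find the threshold when the voters are divided into $m$ classes. It is strictly below the threshold of unrestricted online algorithms for every finite $m$, although two classes already remove the constant $\gamma$.

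## 1 Introduction and state of the art

Let $X\in\{\pm1\}^{k\times n}$ be uniformly random. Its rows $X_1,\dots,X_k$ are the patterns, and its columns are written $X^1,\dots,X^n$. Given a fixed stability $\kappa\in\mathbb R$, we look for $w\in\{\pm1\}^n$ such that
$$\langle w,X_i\rangle\ge\kappa\sqrt n\qquad\text{for all } i\le k.\tag{1}$$
Throughout, $k/n\to c\in(0,\infty)$. We ask how large $c$ can be when the weights are chosen by voting.

### 1.1 Voting rules

The **enhanced majority rule** (EMR) is the following algorithm, with $\mathrm{sign}(0)=+1$.

**Algorithm 1.** ***Input*** $X$ and a schedule $(n_s,k_s)_{s=0}^N$ with $\sum_s n_s=n$ and $k_0=k$.

*For* $s=0,\dots,N$:

- let $R_s$ be the $k_s$ rows with the smallest inner product with the weights chosen so far;
- for each of the next $n_s$ columns $j$, set $w_j=\mathrm{sign}\big(\sum_{i\in R_s}X_{ij}\big)$.

***Output*** $w$.

Our upper bounds on the capacity apply to a much larger family.

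**Definition 1.1.** An **$m$-class rule** reads the columns in order. Before reading column $j$, it chooses disjoint sets of rows $R^1,\dots,R^m$ and a function $g:\mathbb Z^m\to\{\pm1\}$. These may depend arbitrarily on the earlier columns and on an independent random seed. It then sets
$$w_j=g\Big(\sum_{i\in R^1}X_{ij},\dots,\sum_{i\in R^m}X_{ij}\Big).$$
For $m=\infty$ the number of classes is unrestricted, which gives all online algorithms.

The one-class rules include EMR with any schedule and the adaptive variant of (Chayti, 2021). They also include every version in which the majority is replaced by another symmetric local rule.

### 1.2 Some history

A single majority vote stores about $n/(\pi\log n)$ patterns (Fang & Venkatesh, 1998). EMR was introduced in (Kim & Roche, 1998), with a schedule that works for $\kappa=0$ and $c\le0.005$. For $\kappa\ge0$, (Chayti, 2021) gives the density
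$$\frac{0.005}{(1+\sqrt{0.005\pi/2}\,\kappa)^2}=\frac{2}{\pi(\kappa+11.28\ldots)^2}.\tag{2}$$
That work also shows that the majority has the largest mean among symmetric local rules, and argues from this that enhancing another rule cannot help. A variant of EMR for general $\kappa$ is analysed in (Abbe, Li, & Sly, 2022). These results concern particular schedules and give no upper bound on what voting can achieve.

The closest work is (Jo & Lee, 2026a), which builds on the mean-field theory of (Fiedler, Jackson, Lacker, & Niles-Weed, 2026). For Gaussian inputs, it identifies the threshold $\alpha_{\rm on}(\kappa)$ of unrestricted online algorithms through a Brownian control problem. It proves $0.32747<\alpha_{\rm on}(0)<0.36664$ with computer assistance, and $\alpha_{\rm on}(\kappa)=2/(\pi(\kappa+O(1))^2)$ as $\kappa\to\infty$. Universality in the input law for the two-sided problem is proved in (Jo & Lee, 2026b). These algorithms give real weights to the rows, and the results do not say whether unweighted votes could do as well.

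Offline algorithms, such as those of (Li, Schramm, & Zhou, 2024) and (Zhang & Li, 2026), are not subject to our bounds.

### 1.3 Main contributions

We determine the capacity of $m$-class rules for every $m$ and $\kappa$, and show that EMR attains it for $m=1$. This proves that enhancing another symmetric rule never helps. At $\kappa=0$, retuning EMR multiplies the density $0.005$ by at least $40$ and by less than $55$.

We then show that no bounded number of classes reaches the online threshold. Finally, we find the best constant in (2) as $\kappa\to\infty$, and sharpen the $O(1)$ above to $o(1)$.

## 2 Results

### 2.1 A variational formula

Let $\mathcal D_m$ be the set of simple random variables $D\ge0$ with $ED^2=1$ and at most $m$ nonzero values. For $Y\ge0$ on an atomless probability space, put
$$\|Y\|_{(m)}=\sup_{D\in\mathcal D_m}E[YD]=\sup_{A_1,\dots,A_m\text{ disjoint}}\Big(\sum_l\frac{E[Y1_{A_l}]^2}{P(A_l)}\Big)^{1/2}.$$
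Thus $\|Y\|_{(1)}=\sup_AE[Y1_A]/\sqrt{P(A)}$ is the weak $L^2$ norm, and $\|Y\|_{(\infty)}=\|Y\|_2$. The quantity $\|Y\|_{(m)}$ lies between $EY$ and $\|Y\|_2$, is 1-Lipschitz in $L^2$, and depends only on the law of $Y$.

Let $B$ be a Brownian motion with natural filtration $(\mathcal F_t)$, and write $Y_t=E[Y\mid\mathcal F_t]$. The function $t\mapsto\|Y_t\|_{(m)}$ is continuous and nondecreasing. Define
$$\beta_m(\kappa)=\sup_{Y}\frac{E[Y(\kappa-B_1)]}{\int_0^1\|Y_t\|_{(m)}\,dt},\qquad c_m(\kappa)=\frac{2}{\pi\beta_m(\kappa)^2},\tag{3}$$
where $Y$ ranges over the nonzero nonnegative elements of $L^2(\mathcal F_1)$.

Each ratio is affine in $\kappa$ with slope in $(0,1]$, and Proposition C.1 shows that the supremum is finite. Hence $\beta_m$ is nondecreasing and 1-Lipschitz. Taking $Y=(\kappa-B_1)_+$ gives
$$\beta_m(\kappa)\geq\|(\kappa-B_1)_+\|_2>\max(\kappa,0).\tag{4}$$

### 2.2 Main results

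**Theorem 2.1 (Sharp threshold).** *Fix $\kappa\in\mathbb R$ and $m\in\{1,2,\dots,\infty\}$.*

*(a) If $c>c_m(\kappa)$, every $m$-class rule solves (1) with probability at most $\exp(-\Omega(\sqrt n))$.*

*(b) If $c<c_m(\kappa)$, some $m$-class rule solves (1) with probability at least $1-\exp(-\Omega(n^{1/80}))$. For $m=1$, it can be taken to be Algorithm 1 with a deterministic schedule of $O(\log\log n)$ blocks. For $m=\infty$, it can be taken to use a number of classes that does not depend on $n$.*

**Theorem 2.2 (Finitely many classes never suffice).** *For every $\kappa$ and every finite $m$, $c_m(\kappa)<c_\infty(\kappa)$. Moreover $c_m(\kappa)\uparrow c_\infty(\kappa)$, and $c_\infty(\kappa)$ equals the Gaussian online threshold $\alpha_{\rm on}(\kappa)$.*

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and set
$$\gamma=\int_{\mathbb R}\big(\sqrt{\Phi(x)}-1_{x>0}\big)\,dx=-\int_0^1\frac{\Phi^{-1}(u)}{2\sqrt u}\,du=0.704\ldots$$
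The decimal value comes from one-dimensional quadrature. The proofs use only $\gamma>0.7$.

**Theorem 2.3 (Explicit values).**

*(a) We have $1.525<\beta_1(0)\le1.78$. Hence $0.2<c_1(0)<0.274$.*

*(b) For $\kappa\ge0$,*
$$\frac{2}{\pi(\kappa+1.78)^2}\le c_1(\kappa)\le\frac{2}{\pi(\kappa+\gamma)^2},$$
*and $\beta_1(\kappa)-\kappa$ is nonincreasing with limit $\gamma$ as $\kappa\to\infty$.*

*(c) For $2\le m\le\infty$, $\beta_m(\kappa)-\kappa\to0$ as $\kappa\to\infty$.*

### 2.3 Basic ideas of the proofs

Put $\beta=\sqrt{2/(\pi c)}$. Under any online rule, a typical normalized inner product evolves like a Brownian motion plus a drift. A vote among a fraction $p$ of the rows gives drift $\beta/\sqrt p$ to the voters and none to the others. Alternating quickly between sets of voters produces mixtures of such drifts. The nonnegative mixtures are governed by the Lorentz norm
$$\|D\|_{2,1}=\int_0^\infty\sqrt{P(D>y)}\,dy,$$
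whereas real weights are governed by the smaller $L^2$ norm. Integrating over level sets gives, for $Y,D\geq0$,
$$E[YD]\le\|Y\|_{(1)}\|D\|_{2,1}.\tag{5}$$

Appendix A proves Theorem 2.1. A martingale $Y$ in (3) gives weights on the rows that certify failure. If no such certificate exists, a minimax argument produces a voting strategy, and a rearrangement shows that the voters may be taken to be the lowest rows.

Appendix B shows that $c_m=c_\infty$ would force a nonconstant continuous martingale to take boundedly many values at each time, which is impossible. Appendix C gives an explicit strategy and an explicit obstruction.

Several ingredients come from earlier work. The Brownian description, the bound on the drift of one column, and the division into a main phase and a final correction follow (Fiedler et al., 2026) and (Jo & Lee, 2026a). Our final correction is a short form of the argument of (Kim & Roche, 1998). The principle of pushing the lowest particles also appears in Aldous's "Up the River" problem (Tang & Tsai, 2018).

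## 3 Conclusion

Formula (3) marks the limit of what can be gained by changing the blocks, the voters or the symmetric voting function in EMR. Going further within online algorithms requires treating voters unequally. Two classes suffice to remove the second-order loss at large stability, while reaching the online threshold exactly requires unboundedly many. We have not found a closed form for $c_1(0)$, and we do not expect either endpoint in Theorem 2.3(a) to be exact.

## A Proof of the sharp threshold

Throughout this appendix $\beta=\sqrt{2/(\pi c)}$. An event is *overwhelming* if it fails with probability $\exp(-\Omega(\sqrt n))$, uniformly over rules. A random quantity converges overwhelmingly if, for each $\delta>0$, being within $\delta$ of the limit is an overwhelming event.

### A.1 Basic lemmas

Let $\mu_j\in\mathbb R^k$ be the conditional mean of $w_jX^j$ given the seed and the earlier columns. Put $\xi_j=w_jX^j-\mu_j$. Bessel's inequality gives $|\mu_j|_2\le1$. For an interval $J$ of columns, let
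$$M_i(J)=n^{-1/2}\sum_{j\in J}\xi_{ij},$$
and write $M_i(t)$ when $J=\{j\le tn\}$.

**Lemma A.1 (The noise is Gaussian).** *Let $J$ be a deterministic interval. Let $f_1,\dots,f_k$ be $C^3$ functions determined by the seed and the columns before $J$. Suppose the first three derivatives of $f_i$ are bounded by $K_i$, where $k^{-1}\sum_iK_i^2\le K^2$ and $K$ is deterministic. Then, overwhelmingly,*
$$\Big|\frac1k\sum_i\Big(f_i(M_i(J))-\int f_i\big(\sqrt{|J|/n}\,x\big)\phi(x)\,dx\Big)\Big|\le Kn^{-1/4}.$$

*Proof.* Let $f_{i,l}$ be $f_i$ convolved with $N(0,l/n)$. The difference telescopes into terms
$$\frac1k\sum_i\big[f_{i,l}(z_i+\xi_{ij}/\sqrt n)-f_{i,l+1}(z_i)\big],$$
where $z_i$ is the noise accumulated in $J$ before column $j$, and $l$ columns of $J$ remain after $j$.

The conditional variance of $\xi_{ij}$ is $1-\mu_{ij}^2$. By Taylor's formula, the conditional mean of such a term is at most
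$$\frac1k\sum_iK_i\Big(\frac{\mu_{ij}^2}{2n}+Cn^{-3/2}\Big)=O(Kn^{-3/2})$$
in absolute value. Here we used $\max_iK_i\le K\sqrt k$ and $|\mu_j|_2\le 1$.

A function of the sign $w_jX_{ij}$ is affine. So the centered term equals $k^{-1}\langle v,\xi_j\rangle$, with $v$ predictable and $|v_i|\le K_i/\sqrt n$. Since $|\langle v,w_jX^j\rangle|=|\langle v,X^j\rangle|$, it is conditionally sub-Gaussian with variance proxy $C|v|_2^2/k^2\le CK^2/(nk)$. The sum of the centered terms is therefore sub-Gaussian with proxy $CK^2/k$. ∎

Apply the lemma one interval at a time, starting from the last. This shows that for fixed times $t_1,\dots,t_N$, the empirical law of $(M_i(t_1),\dots,M_i(t_N))$ over the rows converges overwhelmingly to the law of $(B_{t_1},\dots,B_{t_N})$.

For $y\in[0,1]^k$, let $\|y\|_{(m)}$ denote the norm of its empirical law.

**Lemma A.2 (Drift of one column).** *For an $m$-class rule, simultaneously for all $y\in[0,1]^k$,*
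$$\langle y,\mu_j\rangle\le\sqrt{2k/\pi}\,\|y\|_{(m)}+1.$$

*Proof.* By symmetry, $\mu_j$ is constant on each class and vanishes outside the classes. Let $\bar y$ equal the class average of $y$ on each class, and zero elsewhere. Then $|\bar y|_2\le\sqrt k\,\|y\|_{(m)}$, and
$$\langle y,\mu_j\rangle=\langle\bar y,\mu_j\rangle\le E|\langle\bar y,X^j\rangle|,$$
where the expectation is over $X^j$ only. The Wasserstein distance between $\langle\bar y,X^j\rangle$ and $N(0,|\bar y|_2^2)$ is at most $\sum_i\bar y_i^3/|\bar y|_2^2\le1$ (Goldstein, 2010). The claim follows. ∎

### A.2 Above the threshold

Suppose $\beta<\beta_m(\kappa)$. The numerator and denominator in (3) are continuous in $L^2$. We can therefore choose $Y$ to be a smooth, compactly supported, $[0,1]$-valued function of finitely many dyadic-time values of $B$, including $B_1$. On a fine enough grid $t_s=s/N$ containing those times, we have
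$$E[Y(\kappa-B_1)]>\frac\beta N\sum_{s=1}^N\|Y_{t_s}\|_{(m)}.\tag{6}$$

Each $Y_{t_s}$ is a smooth function of $(B_{t_1},\dots,B_{t_s})$ with bounded derivatives. Let $y_i^s$ be this function evaluated at $(M_i(t_1),\dots,M_i(t_s))$. Let
$$\Delta_i^s=n^{-1/2}\sum_{t_{s-1}n<j\le t_sn}\mu_{ij},$$
so that $\langle w,X_i\rangle/\sqrt n=M_i(1)+\sum_s\Delta_i^s$. If (1) holds, then
$$\frac1k\sum_iy_i^N(\kappa-M_i(1))\le\sum_s\frac1k\sum_iy_i^N\Delta_i^s.\tag{7}$$
The left side converges overwhelmingly to the left side of (6).

For the right side, note that $k^{-1}\sum_i(\Delta_i^s)^2\le n/k$, and that $\Delta^s$ is known by time $t_s$. Apply Lemma A.1 to the intervals $N,N-1,\dots,s+1$, with $K_i$ proportional to $|\Delta_i^s|$. This replaces $y_i^N$ by $y_i^s$ with error $o(1)$. Lemma A.2 then gives
$$\frac1k\sum_iy_i^s\Delta_i^s\le\frac\beta N\|y^s\|_{(m)}+o(1)=\frac\beta N\|Y_{t_s}\|_{(m)}+o(1),$$
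because weak convergence of laws on $[0,1]$ implies convergence of the norms. By (6), inequality (7) overwhelmingly fails. This proves Theorem 2.1(a). ∎

### A.3 Below the threshold

A **strategy** consists of times $0=t_0<\dots<t_N=1$ and $\mathcal F_{t_{s-1}}$-measurable variables $D_s\in\mathcal D_m$. With $h_s=t_s-t_{s-1}$, its outcome is
$$Z=B_1+\beta\sum_sh_sD_s.$$
Necessarily $D_1=1$. Subdividing an interval does not change the outcome.

**Lemma A.3.** *If $\beta\ge\beta_m(\kappa)$, there are strategies with $E(\kappa-Z)_+$ arbitrarily small.*

*Proof.* The set of outcomes is convex. Indeed, given two strategies, pass to a common partition and divide every interval between them in the required proportion.

The set of $\mathcal F_1$-measurable $Y$ with $0\le Y\le1$ is convex and weakly compact in $L^2$. The minimax theorem (Sion, 1958) gives
$$\inf_ZE(\kappa-Z)_+=\sup_{0\le Y\le1}\inf_ZE[Y(\kappa-Z)].$$
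We have $E[YD_s]=E[Y_{t_{s-1}}D_s]$. Optimizing each $D_s$ and refining the partition shows that the inner infimum is at most
$$E[Y(\kappa-B_1)]-\beta\int_0^1\|Y_t\|_{(m)}\,dt\le0.\qquad∎$$

When $m=1$, we have $D_s=1_{A_s}/\sqrt{p_s}$ with $p_s=P(A_s)$. Put $a_s=\beta h_s/\sqrt{p_s}$. The outcome is the last term of the sequence
$$Z_0=0,\qquad Z_s=Z_{s-1}+a_s1_{A_s}+B_{t_s}-B_{t_{s-1}}.$$
Define $Z'_s$ in the same way, but replace $A_s$ by the event that $Z'_{s-1}$ is among its lowest $p_s$ fraction of values.

**Lemma A.4 (The lowest rows should vote).** *Fix a strategy with $m=1$ and cut each interval into $L$ equal parts. The resulting outcome $Z'$ satisfies*
$$E(\kappa-Z')_+\le E(\kappa-Z)_++O(L^{-1/2}).$$

*Proof.* For a variable $V$ with quantile function $Q_V$, put
$$\ell_V(u)=\int_0^uQ_V=\inf_{P(A)=u}E[V1_A].$$
This is the Legendre transform of $x\mapsto E(x-V)_+$. Hence $\ell_{V'}\ge\ell_V-\eta$ holds if and only if $E(x-V')_+\le E(x-V)_++\eta$ for all $x$. The second form shows that adding independent Gaussian noise to both variables preserves this relation.

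For any event $A$ of probability $p$ and any $a>0$,
$$\ell_{V+a1_A}(u)\le\ell_V(u)+a\min(u,p).\tag{8}$$

Now suppose $V'$ has density at most $H$, and let $\theta$ be its $p$-quantile. Then
$$V'+a1_{V'<\theta}\ \ge\ \min\big(V'+a,\max(V',\theta)\big).$$
The right side is a nondecreasing function of $V'$. The two sides differ by at most $a$, and only when $\theta-a<V'<\theta$. Therefore
$$\ell_{V'+a1_{V'<\theta}}(u)\ge\ell_{V'}(u)+a\min(u,p)-Ha^2.$$

Thus each step increases $\eta$ by at most $Ha^2$, and a step with $p=1$ does not increase it. After the first step $H=O(\sqrt L)$. Also $a=O(1/L)$, and there are $O(L)$ steps. ∎

**Proposition A.5 (Main phase).** *Let $\beta\ge\beta_m(\kappa)$ and $\varepsilon>0$. There is an $m$-class rule with all $\mu_{ij}\ge0$ such that, overwhelmingly, at most $\varepsilon k$ rows end below $(\kappa-\varepsilon)\sqrt n$. It uses boundedly many classes. For $m=1$, it is Algorithm 1 with boundedly many blocks.*

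*Proof.* It suffices to make the empirical law of the normalized inner products converge to a law with $E(\kappa-Z)_+<\varepsilon^2/2$.

For $m=1$, take the subdivided strategy given by Lemmas A.3 and A.4. Run Algorithm 1 with blocks of $h_sn+O(1)$ columns and $\lceil p_sk\rceil$ voters. A majority among $r$ voters gives each of them conditional mean $E|T_r|/r\sim\sqrt{2/(\pi r)}$, where $T_r$ is a sum of $r$ independent signs. The other rows have mean zero. So in block $s$, each voter receives normalized drift $a_s+o(1)$.

By induction and Lemma A.1, the empirical law after block $s$ converges to that of $Z'_s$. The induction uses the fact that $Z'_s$ has a positive density for $s\geq1$. The lowest rows are therefore, up to $o(k)$ exceptions, those below the limiting quantile.

For general $m$, take a strategy from Lemma A.3. Approximate the level sets of each $D_s$ by disjoint finite unions of boxes in finitely many values $B_t$ with $t\le t_{s-1}$, and renormalize. In block $s$, let $d_i$ be $D_s$ evaluated on the path $M_i$, and set
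$$w_j=\mathrm{sign}\Big(\sum_id_iX_{ij}\Big).$$
This is an $m$-class rule, and the relative class sizes converge to the probabilities of the level sets. Symmetry within classes and the central limit theorem for the class sums give $\mu_{ij}=\sqrt{2/(\pi k)}\,(d_i+o(1))$. Row $i$ thus receives drift $\beta h_sd_i+o(1)$, and the empirical law converges to that of $Z$.

In both constructions $w_j$ is nondecreasing in each entry of its column, so $\mu_{ij}\ge0$. ∎

*Proof of Theorem 2.1(b).* Choose $\eta>0$ with $\beta>\beta_m(\kappa+3\eta)$. For a small constant $\varepsilon_0$, put
$$\varepsilon_r=\varepsilon_0^{2^r},\qquad\delta_r=\varepsilon_r^{1/16},\qquad\tau_r=\kappa+\eta-\sum_{l<r}\delta_l.$$
Let $S=O(\log\log n)$ be the first index with $\varepsilon_S<n^{-1/10}$. Then $\varepsilon_S\ge n^{-1/5}$.

Reserve final blocks $J_0,\dots,J_S$, where $J_r$ has $\lfloor\varepsilon_r^{1/4}n\rfloor$ columns. In $J_r$, the lowest $\lceil\varepsilon_rk\rceil$ rows take a majority vote. The columns before $J_0$ make up a fraction tending to $T=1-\sum_{r\ge0}\varepsilon_r^{1/4}$.

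If $\varepsilon_0$ is small, then all $\tau_r\ge\kappa$ and $\beta\sqrt T\ge\beta_m((\kappa+3\eta)/\sqrt T)$. Apply Proposition A.5 to the columns before $J_0$, with $\varepsilon=\min(\varepsilon_0,\eta)$. It leaves at most $\varepsilon_0k$ rows below $\tau_0\sqrt n$.

Suppose at most $\varepsilon_rk$ rows are below $\tau_r\sqrt n$ before $J_r$. Then all of them vote. A sum $T_l$ of $l$ signs satisfies $E|T_l|\ge\sqrt{l/3}$. So each voter receives normalized drift at least $c'\varepsilon_r^{-1/4}$, where $c'>0$ depends only on $c$. For small $\varepsilon_0$, this exceeds $\kappa+\eta+\varepsilon_r^{-1/8}$.

All earlier drifts are nonnegative. Consequently, row $i$ can be below $\tau_{r+1}\sqrt n$ after $J_r$ only if
$$M_i(J_r)<-\delta_r\qquad\text{or}\qquad M_i(\{j\le\max J_r\})<-\varepsilon_r^{-1/8}.\tag{9}$$

For $r<S$, apply Lemma A.1 to smooth cutoffs of widths $\delta_r/2$ and $1$. Overwhelmingly, the fraction of rows satisfying (9) is at most
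$$\Phi(-\varepsilon_r^{-1/16}/2)+\Phi(1-\varepsilon_r^{-1/8})+C\varepsilon_r^{-3/16}n^{-1/4}.$$
For small $\varepsilon_0$ and large $n$, this is at most $\varepsilon_r^2=\varepsilon_{r+1}$, because $\varepsilon_r^{35/16}\ge n^{-7/32}$. The induction therefore continues up to $J_S$.

For $r=S$, the Azuma–Hoeffding inequality bounds the probability of (9) by $2\exp(-n^{1/80}/2)$ for each row. A union bound over the rows finishes the proof. ∎

## B Proof of the strict gap

### B.1 The case of unboundedly many classes

The thresholds $c_m$ are nondecreasing in $m$. If $c<c_\infty$, Theorem 2.1(b) gives a successful rule with some finite number $m$ of classes, and part (a) then gives $c\le c_m$. Hence $c_m\uparrow c_\infty$.

Theorem 1.1 of (Jo & Lee, 2026a) states that $\alpha_{\rm on}(\kappa)=2/(\pi E_\star)$. Here $E_\star$ is the infimum of $\operatorname{ess\,sup}_tEb_t^2$ over progressively measurable drifts satisfying $B_1+\int_0^1b_t\,dt\ge\kappa$ almost surely.

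For any such drift, $E[Y(\kappa-B_1)]\le\int_0^1E[Y_tb_t]\,dt$. Cauchy–Schwarz gives $\beta_\infty^2\le E_\star$. Conversely, apply Lemma A.3 with $\beta=\beta_\infty$ and take a weak limit of the drifts in $L^2([0,1]\times\Omega)$. The limit has $Eb_t^2\le\beta_\infty^2$ for almost every $t$. It is feasible, because the expected shortfall is convex and continuous in the drift. Thus $c_\infty=\alpha_{\rm on}$.

### B.2 An optimal martingale

Take $Y^{(r)}$ with $\int_0^1\|Y^{(r)}_t\|_2\,dt=1$ and $E[Y^{(r)}(\kappa-B_1)]\to\beta_\infty$. Then $EY^{(r)}\le1$ and $\|Y^{(r)}_t\|_2\le1/(1-t)$. Interpolation gives $\|Y^{(r)}_t\|_{8/7}\le(1-t)^{-1/4}$.

Fix $t<1$ and let $t_l=1-2^{-l}(1-t)$. Hölder's inequality gives, uniformly in $r$,
$$\big|E[Y^{(r)}(B_1-B_t)]\big|\le\sum_{l\ge0}\|Y^{(r)}_{t_{l+1}}\|_{8/7}\,\|B_{t_{l+1}}-B_{t_l}\|_8\le C(1-t)^{1/4}.$$
Along a subsequence, $Y_t^{(r)}$ converges weakly in $L^2$ for every $t<1$. The limit is a nonnegative martingale $(Y_t)_{t<1}$ with
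$$\int_0^1\|Y_t\|_2\,dt\le1,\qquad\lim_{t\uparrow1}E[Y_t(\kappa-B_t)]=\beta_\infty.\tag{10}$$
Using $Y_t$ as the test variable in (3) and letting $t\uparrow1$ gives
$$\beta_\infty\le\beta_m\int_0^1\|Y_s\|_{(m)}\,ds.$$

### B.3 Equality is impossible

Suppose $\beta_m=\beta_\infty$ for a finite $m$. The last two displays and continuity give $\|Y_s\|_{(m)}=\|Y_s\|_2$ for every $s<1$. So $Y_s$ is an $L^2$ limit of variables with at most $m+1$ values. Its support therefore has at most $m+1$ points.

Let $s_0$ be a time at which the size of the support is maximal. Choose disjoint closed intervals around the support points of $Y_{s_0}$. By $L^2$ continuity, for $s$ near $s_0$ each interval contains a support point of $Y_s$. By maximality, each contains exactly one and there are no others.

Martingales in the Brownian filtration have continuous paths, so near $s_0$ the path stays in one of these intervals. For $s<s'$ near $s_0$, the variable $Y_{s'}$ is thus a function of $Y_s$. The martingale property gives $Y_{s'}=Y_s$.

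The set of times with maximal support is consequently open in $[0,1)$, and $Y$ is constant on each of its components. By continuity, the set is also closed. Hence $Y_s=Y_0\in[0,1]$ for all $s$. Now (10) gives $\beta_\infty=\kappa Y_0$, contradicting (4). This proves Theorem 2.2. ∎

## C Proofs of the explicit bounds

### C.1 A strategy at zero stability

**Proposition C.1.** *For every $\varepsilon>0$, there is an adapted drift $b\ge0$ with $\|b_t\|_{2,1}\le1.78\,e^{\varepsilon}$ for all $t<1$ and $B_1+\int_0^1b_t\,dt\ge0$ almost surely.*

By (5), this gives $\beta_1(0)\le1.78$. It also gives $\beta_m(\kappa)\le\max(\kappa,0)+1.78$ for every $m$ and $\kappa$.

*Proof.* Put $\beta=1.78$ and $Z_t=B_t+\int_0^tb_s\,ds$. Until $t_0=0.36$, use $b=\beta$. Afterwards, we choose $b$ so that $P(Z_t\le x)\le H(t,x)$ for an explicit barrier $H$.

**The barrier.** Let $\Lambda(y)=e^{y-1}$ for $y\le1$ and $\Lambda(y)=y$ for $y\ge1$. Define $t_1$ and $t_2$ by
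$$1-t_2=\frac{16}{675},\qquad t_2-t_1=\int_{4/3}^3\frac{\sigma^3\,d\sigma}{50(\sigma-1)}=\frac{33/2-244/81+\log6}{50}.$$
Then $t_1-t_0>0.31$. On $[t_0,t_2]$, let
$$H(t,x)=\frac{\beta^2\lambda}{5}\,\Lambda\Big(\frac{x-\delta}{\lambda}\Big),\qquad\theta=\delta+\lambda,$$
with the following parameters.

- On $[t_0,t_1]$, take $\lambda=9/20$, $\delta'=2\beta/3$ and $\delta(t_1)=8/45$.
- On $[t_1,t_2]$, take $\delta=8/45$ and $\lambda=\sigma^2/20$. Here $\sigma$ decreases from $3$ to $4/3$ according to $\sigma'=-50(\sigma-1)/\sigma^3$.

On $[t_2,1)$, take $\lambda=\sqrt{(1-t)/3}$, $\theta=3\lambda$, and
$$H(t,x)=\begin{cases}\frac94\beta^2\lambda^2e^{(x-\theta)/\lambda},&x\le\theta,\\[2pt] \frac38\beta^2\big(x^2-(1-t)\big),&x\ge\theta.\end{cases}$$

In each phase, $H$ is $C^1$ and increasing in $x$. Below $\theta$ it equals $pe^{(x-\theta)/\lambda}$, where $p=H(t,\theta)$. At time $t_2$, both formulas have $\lambda=4/45$ and agree below $\theta$. Above $\theta$, the new barrier is a convex parabola and the old one is its tangent. So the new barrier is the larger.

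**The drift.** Direct differentiation shows that $H_t+bH_x=\frac12H_{xx}$ for
$$b(t,x)=b_\infty+b_01_{x<\theta}+|\lambda'|\,\frac{(\theta-x)_+}{\lambda},$$
with the following coefficients.

| Phase | $b_\infty$ | $b_0$ | $\sqrt p$ | $\lvert\lambda'\rvert$ |
|---|---|---|---|---|
| $[t_0,t_1]$ | $2\beta/3$ | $10/9$ | $3\beta/10$ | $0$ |
| $[t_1,t_2]$ | $0$ | $10/\sigma^2$ | $\beta\sigma/10$ | $5(\sigma-1)/\sigma^2$ |
| $[t_2,1)$ | $0$ | $1/(3\lambda)$ | $3\beta\lambda/2$ | $1/(6\lambda)$ |

In all three phases,
$$b_\infty+\sqrt p\,(b_0+2|\lambda'|)=\beta.\tag{11}$$
Replace $1_{x<\theta}$ by a function that falls linearly from $1$ to $0$ on $[\theta,\theta+\varepsilon\lambda]$. The drift is now Lipschitz in $x$ at each $t<1$, and $H_t+bH_x\ge\frac12H_{xx}$. Let $Z$ solve $dZ=dB+b(t,Z)\,dt$.

**The comparison at time $t_0$.** Write $x=0.36\beta+0.6z$. Then $P(Z_{t_0}\le x)=\Phi(z)$ and $H(t_0,x)\ge0.285\,\Lambda(4z/3+1.84)$.

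For $z\ge-0.63$, we need $\Phi(z)\le0.38z+0.5244$.

- On $[-0.63,0]$, this follows from convexity, $\Phi(-0.63)<0.265$ and $\Phi(0)=0.5$.
- On $[0,1]$, it follows from $\Phi(z)\le0.5+0.4z$.
- For $z\geq1$, it follows from the case $z=1$ and $\phi(z)<0.38$.

For $z\le-0.63$, it suffices to show $\Phi(z)e^{-4z/3}\le0.66$. This function is maximal where $\phi/\Phi=4/3$. That point lies to the right of $-0.8$, since $\phi/\Phi$ is decreasing and exceeds $1.36$ there. The maximum is therefore at most $\frac34\phi(0.8)e^{16/15}<0.64$.

**Propagation.** We use time reversal, in the spirit of (Siegmund, 1976). Fix $s<t$ in the same phase and suppose the comparison holds at time $s$. Put $\hat B_r=B_t-B_{t-r}$, and solve
$$d\hat Z_r=-d\hat B_r-b(t-r,\hat Z_r)\,dr,\qquad\hat Z_0=x.$$
Solutions driven by the same path do not cross, so $\{Z_t\le x\}=\{Z_s\le\hat Z_{t-s}\}$. Also, $\hat Z$ is independent of $Z_s$.

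Itô's formula applies to the $C^1$, piecewise $C^2$ function $H$. It shows that $H(t-r,\hat Z_r)$ is a nonnegative local supermartingale. Hence
$$P(Z_t\le x)\le EH(s,\hat Z_{t-s})\le H(t,x).$$

**The cost.** We have $H(t,\theta+\varepsilon\lambda)\le pe^\varepsilon$. So $P(b_t-b_\infty>y)$ is at most $pe^\varepsilon$ for $0\le y<b_0$, and at most $pe^{-(y-b_0)/|\lambda'|}$ for $y\ge b_0$. The latter bound is read as zero when $\lambda'=0$. Integrating the square roots and using (11) gives $\|b_t\|_{2,1}\le\beta e^{\varepsilon}$.

In particular, $\int_0^1b_t\,dt$ is integrable. Finally, $H(t,x)\to0$ as $t\uparrow1$ for every $x<0$, so $Z_1\ge0$ almost surely. ∎

### C.2 An obstruction at zero stability

We prove $\beta_1(0)>1.525$. Put $\beta=\beta_1(0)$, and take a strategy from Lemma A.3 with $m=1$ and $\kappa=0$. View it as a process $Z_t$ that jumps by $a_s1_{A_s}$ at time $t_{s-1}$ and moves as $B$ between jumps.

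**A potential.** Let $W:[0,1]\to[0,1]$ be concave and nondecreasing, with $W(1)=1$ and $W(u)\le\rho\sqrt u$. For a variable $V$ with distribution function $F$ and Gaussian tails, put
$$\Psi_W(V)=\int_0^1Q_V\,dW=\int_{\mathbb R}\big(1_{x>0}-W(F(x))\big)\,dx.$$
Since $W'$ is nonincreasing, $\Psi_W$ is a positive mixture of the quantities $\ell_V(u)$. By (8), a jump raises it by at most
$$a_sW(p_s)\le\beta h_s\rho.\tag{12}$$

Now let $W=W(t,u)$ be nondecreasing in $t$, as in the piecewise smooth family defined below. Between jumps, $F_t=\frac12F_{xx}$. Integration by parts and the arithmetic–geometric mean inequality give
$$\frac{d}{dt}\Psi_W(Z_t)=-\int_{\mathbb R}\Big(W_t+\tfrac12|W_{uu}|F_x^2\Big)dx\le-\int_0^1\sqrt{2W_t|W_{uu}|}\,du.\tag{13}$$
To justify this, integrate over a bounded rectangle in $(t,x)$ strictly between jumps, and let its width grow. The boundary terms $W_u(F)F_x$ vanish. Indeed, $W_u(u)\le\rho/\sqrt u$, and a Gaussian convolution satisfies $F_x\le CF^{3/4}$ and $F_x\to0$ at infinity.

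**The profiles.** For $\rho>1$, define $z\in[4/5,1)$ by $z(4-3z)=\rho^2$ when $\rho^2\le32/25$, and by $z=4/5$ otherwise. Put
$$u_0=\frac{z^2}{\rho^2},\qquad u_1=\frac{z(4-3z)}{\rho^2},\qquad q=\frac{\rho^4}{16z^2(1-z)},$$
and
$$W^\rho(u)=\begin{cases}\rho\sqrt u,&u\le u_0,\\ 1-q(u_1-u)^2,&u_0\le u\le u_1,\\ 1,&u\ge u_1.\end{cases}$$
This function is $C^1$, concave and at most $\rho\sqrt u$. It tends to $W^1(u)=\sqrt u$ as $\rho\downarrow1$.

Write $v=\log\rho^2$ and $\Gamma(\rho)=\int_0^1\sqrt{2W_v|W_{uu}|}\,du$. On the square-root piece, $W_v=W/2$, and the contribution to $\Gamma$ is $z$. For the parabola there are two cases.

- If $\rho^2<32/25$, then $u_1=1$ and $\partial_v\log q=-z/(2(1-z))$. The contribution is $\sqrt{z(1-z)/2}\ge1-z$.
- If $\rho^2>32/25$, then $W_v=uW_u$ and $u_1=2u_0$. The contribution is $2\sqrt2\,q\cdot\pi u_0^2/4=\pi\sqrt2/10$.

Thus $W_v\ge0$ and $\Gamma(\rho)^2\ge g(\rho)$, where $g=1$ in the first case and $g=1.54$ in the second.

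**The clock.** Elementary integration gives
$$I_1=1.47+\int_1^\infty\frac{2g\,d\rho}{\rho(\rho-2/3)}=6.2072\ldots,$$
$$I_2=4.41+\int_1^\infty\frac{2g\,d\rho}{\rho(\rho-2/3)^2}=9.7901\ldots,$$
$$I_3=4.41+\int_1^\infty\frac{2g\,d\rho}{(\rho-2/3)^2}=12.7340\ldots$$
Keep $\rho=1$ until $t_*=4.41/I_2$, which we may assume is a partition time. Then let $\rho$ increase according to
$$\frac{dt}{d\rho}=\frac{2g(\rho)}{I_2\,\rho(\rho-2/3)^2},$$
so that $\rho\to\infty$ as $t\to1$. Freeze $\rho$ when it reaches a large constant $\rho_{\max}$.

Just before time $t_*$, the process is $B_{t_*}$ plus the earlier jumps. By (12), its potential is at most $-\gamma\sqrt{t_*}+\beta t_*$. Afterwards we use (12) and (13), noting that $\rho$ is nondecreasing. Since $\gamma>0.7$, we obtain
$$\Psi_{W^{\rho_{\max}}}(Z_1)\le\frac{\beta I_3}{I_2}-\frac1{\sqrt{I_2}}\Big(1.47+\int_1^{\rho_{\max}}\frac{2g\,d\rho}{\rho(\rho-2/3)}\Big).$$

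On the other hand, if $E(-Z_1)_+\le\varepsilon$, then $Z_1\ge B_1$ and Markov's inequality give
$$\Psi_{W^{\rho_{\max}}}(Z_1)\ge-\rho_{\max}\int_{-\infty}^0\sqrt{\min(\Phi(x),\varepsilon/|x|)}\,dx.$$
Let $\varepsilon\to0$ and then $\rho_{\max}\to\infty$. We conclude that
$$\beta_1(0)\ge\frac{I_1\sqrt{I_2}}{I_3}>1.525.$$
With Proposition C.1, this proves Theorem 2.3(a). ∎

### C.3 Large stability

**Lower bounds on $\beta_m$.** Take $Y=\min\big(L,1/(2\sqrt{\Phi(B_1)})\big)$. For every event $A$,
$$E[Y1_A]\le\int_0^{P(A)}\frac{du}{2\sqrt u}=\sqrt{P(A)}.$$
So the denominator in (3) for $m=1$ is at most $1$. As $L\to\infty$, the numerator tends to $\kappa+\gamma$. Hence $\beta_1(\kappa)\ge\kappa+\gamma$ for $\kappa\geq0$. For every $m$, (4) gives $\beta_m(\kappa)\ge\kappa$. Also, $\beta_m(\kappa)-\kappa$ is nonincreasing because $\beta_m$ is 1-Lipschitz.

**Upper bounds on $\beta_m$.** Normalize $EY=1$. Put $N_t=\|Y_t\|_{(m)}\ge1$ and $\mathcal E=\int_0^1(N_t-1)\,dt$, so that the denominator in (3) is $1+\mathcal E$. Fix $\varepsilon\in(0,1)$ and put $s=1-\varepsilon$. Proposition C.1, rescaled to $[s,1]$, and (5) give
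$$-E[Y(B_1-B_s)]\le\frac{1.78}{\sqrt\varepsilon}\int_s^1N_t\,dt\le1.78\sqrt\varepsilon+\frac{1.78\,\mathcal E}{\sqrt\varepsilon}.\tag{14}$$

Suppose first that $m=1$. As $L\to\infty$,
$$\|(L-B_s)_+\|_{2,1}-L=\int_{-\infty}^L\sqrt{\Phi(x/\sqrt s)}\,dx-L\longrightarrow\gamma\sqrt s.$$
Fix $L>0$ for which the left side is at most $\gamma+\varepsilon$. For every $t\ge s$, (5) gives
$$-E[YB_s]=E[Y_t(L-B_s)]-L\le\gamma+\varepsilon+C_\varepsilon(N_t-1).$$

Now suppose $m\ge2$. Using the two classes $A$ and $A^c$ gives
$$\mathrm{Cov}(Y_t,1_A)^2\le P(A)P(A^c)(N_t^2-1).$$
Therefore, for $t\ge s$,
$$-E[YB_s]=\int_{\mathbb R}\mathrm{Cov}(Y_t,1_{B_s<x})\,dx\le C\sqrt{N_t^2-1}\le C\varepsilon+C_\varepsilon(N_t-1).$$

In either case, average over $t\in[s,1]$ and add (14). With $\gamma_1=\gamma$ and $\gamma_m=0$ for $m\ge2$, we obtain
$$E[Y(\kappa-B_1)]\le\kappa+\gamma_m+C\sqrt\varepsilon+C'_\varepsilon\,\mathcal E.$$
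For $\kappa\ge C'_\varepsilon$, the right side is at most $(\kappa+\gamma_m+C\sqrt\varepsilon)(1+\mathcal E)$. Hence $\beta_m(\kappa)\le\kappa+\gamma_m+C\sqrt\varepsilon$ for all large $\kappa$. Letting $\varepsilon\to0$ completes the proof of Theorem 2.3(b) and (c). ∎
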